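# Exact Coverage and Optimal Length of Sparse Credible Sets in High-Dimensional Regression with Random Design

Claude

*Autonomous unpublished manuscript*

## Abstract

The sparse projection-posterior passes draws from a conjugate normal posterior through the LASSO map. We calibrate its credible intervals, with the thresholding left in place, when $\log p=o(n^{1/6})$. The predictor of interest is assumed to be a linear function of the others plus independent sub-Gaussian noise. This function is known or sufficiently sparse, and is subtracted in the map. Under a non-saturation condition, we show that the marginal posterior is a soft-thresholded normal law far into its tails. If no single residual dominates, an equal-tailed interval at a level computed from the posterior has exact asymptotic coverage at every non-zero coefficient, however small, and at least nominal coverage at zero. The regression vector need not be sparse. When it is sparse, the design is well conditioned and sub-Gaussian, the errors are normal and the penalty is of universal order, the interval attains Pratt's lower bound on mean length at a zero coefficient. For normal designs and a given sparsity bound $s\to\infty$ that is not too large, the product of the intervals covers the whole vector with an average side of $2\sqrt{2\log s}$ standard errors, instead of the usual $2\sqrt{2\log p}$. This constant is minimax for independent predictors.

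## 1 Introduction

A linear regression with many predictors is usually fitted by a method that sets most coefficients to zero, such as the LASSO (Tibshirani, 1996). Attaching valid error statements to the fit is harder. The standard remedy is debiasing (Zhang and Zhang, 2014; van de Geer et al., 2014), which produces a dense, asymptotically normal estimator. Dezeure et al. (2017) gave simultaneous intervals of this type, and Bradic et al. (2022) allowed dense regression vectors. For $p$ proportional to $n$, Bellec and Zhang (2023) and Celentano et al. (2023) treated normal designs, and Han and Shen (2023) proved universality results. Keeping the sparse estimator is known to have a cost in worst-case size (Pötscher, 2009; Ewald and Schneider, 2018).

Bayesian methods meet the same difficulty. Spike-and-slab posteriors give valid credible sets when all signals are strong (Castillo et al., 2015), while horseshoe intervals miss signals of intermediate size (van der Pas et al., 2017). Yang (2019) built debiasing into the prior. Sáenz and Sur (2026) described the posterior marginals in proportional dimension for independent normal predictors and smooth, strongly log-concave priors, which do not select variables.

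A projection-posterior imposes structure on the draws rather than on the prior (Lin and Dunson, 2014). Its credibility level can sometimes be adjusted to give a prescribed coverage (Chakraborty and Ghosal, 2021). Pal and Ghosal (2024a) found this adjustment for the LASSO map when $p$ is fixed and the predictor is asymptotically uncorrelated with the rest. They left high dimension, correlated predictors and other data distributions for future work. Their high-dimensional coverage results (Pal and Ghosal, 2024b) assume a sparse truth and first correct the shrinkage bias. This leaves two questions. Can the sparse posterior itself be calibrated in high dimension? Is anything gained by keeping its zeros?

We answer both affirmatively for the random designs of Section 3. Theorem 1 is a Bernstein–von Mises theorem for the posterior quantiles, valid for all coordinates at once and in the moderate deviation range. Theorem 2 derives an exact calibration from it, without a minimum signal strength. For sparse truths and normal errors, Theorem 3 shows that the calibrated interval has the smallest possible mean length at a zero coefficient. At the 95% level it is 15% shorter there than the debiased interval. Theorem 4 shows, for normal designs, that simultaneous coverage requires a correction only for the $s$ signals. It also gives a matching lower bound for independent predictors.

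The bound in Theorem 3 is due to Pratt (1961). For $p\le n$, Hoff and Yu (2019) and Sengupta and Janson (2024) shortened the $t$-interval at favourable parameter values. Ning and Cheng (2020) constructed sparse confidence sets for normal means under a minimum signal strength. Our proofs use three existing ideas: the leave-one-variable-out conditioning of Bellec and Zhang (2023) and Celentano et al. (2023), the profile description of a LASSO coordinate used by Sengupta and Janson (2024), and the second-moment method for random projections of Diaconis and Freedman (1984). The new step is a change of measure that reduces the posterior tails to a single Laplace transform, which concentrates at an exponential rate.

Section 2 describes the method, Section 3 states the results and Section 4 evaluates the limits numerically. Section 5 concludes, and the proofs are in the appendix.

## 2 Setup and Methodology

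We observe an $n\times p$ random matrix $X$, with $p\ge2$, and
$$Y=X\theta^0+\varepsilon .$$
Let $X_j$ be the $j$th column of $X$ and $X_{-j}$ the remaining columns. The dimension, the true vector $\theta^0$ and the tuning parameters may depend on $n$. Since the results hold along arbitrary sequences, they are uniform over the stated classes.

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_0$ for the number of non-zero entries, and
$$\ell=\sqrt{\log(np)},\qquad \mathcal S(y,a)=\operatorname{sign}(y)(|y|-a)_+ .$$
The standard normal density and distribution function are $\phi$ and $\Phi$. Also $\bar\Phi=1-\Phi$ and $z_\alpha=\Phi^{-1}(1-\alpha)$.

Fix a working standard deviation $\sigma>0$, which need not be the true one. Under the normal likelihood and the prior $\mathrm N(0,\sigma^2a^{-1}I_p)$, the posterior of $X\theta$ is $\mathrm N(HY,\sigma^2H)$, where $H=X(X^TX+aI_p)^{-1}X^T$. The sparse projection sends a draw $\theta$ to a minimizer over $\beta$ of
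$$\tfrac12\|X\theta-X\beta\|^2+\lambda\|\beta\|_1 . \tag{2.1}$$
In the notation of Pal and Ghosal (2024a), $\lambda=n\lambda_n/2$. We take the vague limit $a\downarrow0$, in which $H$ becomes the projector onto the column space of $X$. Adding a vector orthogonal to this space to $X\theta$ does not change the minimizers. We may therefore replace $X\theta$ by
$$V=Y+\sigma Z,\qquad Z\sim\mathrm N(0,I_n).$$
Posterior probabilities and expectations are then taken over $Z$, and are denoted by $\mathrm P_Z$ and $\mathrm E_Z$.

To allow correlation, put $\hat X_j=X_j-X_{-j}\hat\gamma_j$, where $\hat\gamma_j$ estimates the regression of $X_j$ on $X_{-j}$. For a weight $\nu\in[0,1]$, let $\theta_j^*$ be the $t$-component of a measurably chosen minimizer of
$$\tfrac12\|V-\hat X_jt-X_{-j}\beta\|^2+\nu\lambda|t|+\lambda\|\beta\|_1 . \tag{2.2}$$
This reparametrization does not change the meaning of the $j$th coefficient. For $\hat\gamma_j=0$ and $\nu=1$, it is exactly the map (2.1). Let $Q_j(z)$ be the $\Phi(z)$-quantile of the posterior of $\theta_j^*$.

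Let $R_j^*$ be the residual vector in (2.2), and define
$$\hat r_j=\|\mathrm E_ZR_j^*\|,\qquad \hat\zeta_j^2=\mathrm E_Z\|R_j^*-\mathrm E_ZR_j^*\|^2,\qquad \hat\tau_j^2=\|\hat X_j\|^2/n,$$
$$\hat\rho_j=\hat r_j/\hat\zeta_j,\qquad \hat b_j=\nu\lambda/(\hat\tau_j\hat r_j).$$
For $0<\alpha<1/2$ and $b\ge0$, let $c_\alpha(b)$ solve $\Phi(b+c)-\Phi(b-c)=1-\alpha$. Our interval is
$$I_j(\alpha)=[Q_j(-\hat z_j),\,Q_j(\hat z_j)],\qquad \hat z_j=\hat\rho_j\,c_\alpha(\hat b_j). \tag{2.3}$$
It is the equal-tailed credible interval of level $2\Phi(\hat z_j)-1$. Pal and Ghosal (2024a) use intervals symmetric about the LASSO, and their calibration table corresponds to $\hat\rho_j=1$.

## 3 Main Results

Let $J\subset\{1,\dots,p\}$ be the set of coordinates of interest, and let $K\ge1$ be a constant.

**Assumption 1 (Predictor).** For each $j\in J$, $X_j=X_{-j}\gamma_j+\eta_j$, where $\gamma_j$ is non-random and $\eta_j$ is independent of $(X_{-j},\varepsilon)$. The entries of $\eta_j$ are i.i.d. with mean zero, variance $\tau_j^2\ge K^{-2}$, and moment generating function at most $e^{K^2t^2/2}$. In addition, one of the following holds.

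(a) $\hat\gamma_j=\gamma_j$ for all $j\in J$. We then put $k=0$.

(b) $\max_{j\in J}|\theta_j^0|\le K$, and there is $k=o(\sqrt n/\ell^2)$ such that, with probability tending to one, all $\delta_j=\hat\gamma_j-\gamma_j$, $j\in J$, satisfy
$$\|\delta_j\|_0\le k,\qquad \|\delta_j\|_1\le Kk\ell/\sqrt n,\qquad \|X_{-j}\delta_j\|^2\le Kk\ell^2 .$$

Case (a) with $\gamma_j=0$ covers a centered predictor that is independent of the others, such as a randomized treatment. The bounds in (b) hold for the nodewise LASSO computed from the same data, if the rows are normal with covariance eigenvalues bounded away from zero and infinity and $\max_j\|\gamma_j\|_0=o(\sqrt n/\ell^2)$ (Bickel et al., 2009; Belloni and Chernozhukov, 2013).

**Assumption 2 (Tuning).** The parameters $\lambda>0$ and $\nu$ are non-random, $\lambda=O(\sqrt n\,\ell)$, and $\log p=o(n^{1/6})$.

This includes both $\lambda_n\asymp n^{-1/2}$ and the universal order $\lambda_n\asymp\sqrt{\log(np)/n}$.

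Let $R_j(y)$ be the residual of the LASSO regression of $y$ on $X_{-j}$ with penalty $\lambda$. With $u_j=Y-\theta_j^0\eta_j$, define
$$m_j=\mathrm E_ZR_j(u_j+\sigma Z),\qquad r_j=\|m_j\|,$$
$$\zeta_j^2=\mathrm E_Z\|R_j(u_j+\sigma Z)-m_j\|^2,\qquad d_j=\sigma^{-1}\mathrm E_Z\,Z^TR_j(u_j+\sigma Z).$$
These are functions of $(X_{-j},\varepsilon)$ alone. By Stein's identity, $d_j$ is the expected number of residual degrees of freedom.

**Assumption 3 (Non-saturation).** For some constant $K'$, with probability tending to one, $d_j\ge n/K'$ and $\sqrt n/K'\le r_j\le K'\sqrt n$ for all $j\in J$.

These assumptions put no other restriction on $X_{-j}$ or $\varepsilon$. To verify Assumption 3, call the model *regular* if:

- the rows $x$ of $X$ are i.i.d. and centered, with covariance eigenvalues in $[1/K,K]$ and $\mathrm Ee^{a^Tx}\le e^{K^2\|a\|^2/2}$ for all $a$;
- $\varepsilon\sim\mathrm N(0,\sigma_0^2I_n)$ independently of $X$, for a fixed $\sigma_0>0$.

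**Proposition 1.** *Let the model be regular and let Assumptions 1 and 2 hold. There is $A=A(K,\sigma,\sigma_0)\ge3K\sigma_0$ such that Assumption 3 holds in each of the following cases:*

*(D) $\|\theta^0\|\le K$ and $\lambda\ge A\sqrt{n\log(e+p/n)}$;*

*(S) $\|\theta^0\|_0+\max_{j\in J}\|\gamma_j\|_0=o(n/\ell^2)$ and $\lambda\ge A\sqrt n\,\ell$.*

*In both cases, $\|m_j\|_\infty=o_P(\sqrt n)$ along every sequence $j\in J$. In case (S), $d_j/n\to1$ and $r_j/\sqrt n\to\sigma_0$ in probability, uniformly in $j\in J$.*

In case (D), all $p\gg n$ coefficients may be non-zero.

Define a standard error, a standardized threshold, a scale ratio and a pivot by
$$v_j=\frac{r_j}{\tau_jd_j},\qquad b_j=\frac{\nu\lambda}{\tau_jr_j},\qquad \rho_j=\frac{r_j}{\zeta_j},\qquad N_j=\frac{\eta_j^Tm_j}{\tau_jr_j}.$$

**Theorem 1.** *Let Assumptions 1–3 hold and fix $M>0$. With probability tending to one, for all $j\in J$ and $|z|\le M\ell$,*
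$$Q_j(z)=\mathcal S\Big(\theta_j^0+v_j\big\{N_j+z/\rho_j+\epsilon_j(z)\big\},\ v_jb_j\Big),$$
*where $\max_{j\in J}\sup_{|z|\le M\ell}|\epsilon_j(z)|=o_P(1)$. Moreover, $\hat r_j/r_j$, $\hat\zeta_j/\zeta_j$ and $\hat\tau_j/\tau_j$ are $1+o_P(n^{-1/4})$, uniformly in $j\in J$.*

Before thresholding, the sampling standard deviation is $v_j$ and the posterior standard deviation is $v_j/\rho_j$. The ratio $\rho_j$ need not tend to one, but the posterior estimates it. The range of $z$ is essential. Under universal tuning with $\nu=1$, the interval (2.3) uses tail probabilities that are powers of $1/(np)$, which a weak limit does not describe.

**Theorem 2.** *Let Assumptions 1–3 hold for $J=\{j\}$. Suppose that $\eta_j$ is normal or that $\|m_j\|_\infty=o_P(\sqrt n)$. Fix $0<\alpha<1/2$.*

*(i) If $\theta_j^0\ne0$ for all $n$, then $\mathrm P\big(\theta_j^0\in I_j(\alpha)\big)\to1-\alpha$. For fixed $z>0$, the coverage of $[Q_j(-z),Q_j(z)]$ given $(X_{-j},\varepsilon)$ is*
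$$\Phi(b_j+z/\rho_j)-\Phi(b_j-z/\rho_j)+o_P(1). \tag{3.1}$$

*(ii) If $\theta_j^0=0$, then $\liminf\mathrm P\big(\theta_j^0\in I_j(\alpha)\big)\ge1-\alpha$.*

For $\rho_j=1$ and $b_j=\lambda_0/2$, (3.1) is the coverage function $\psi$ of Pal and Ghosal (2024a), where $\lambda_0=\lim\sqrt n\lambda_n$.

### 3.1 Special Case: Sparse Regression Vector

In case (S), $v_j$ is asymptotic to the efficient standard error $v_j^0=\sigma_0/(\tau_j\sqrt n)$. We measure a sequence of intervals $C_n$ by its asymptotic mean length
$$\mathcal L(C_n)=\lim_{T\to\infty}\liminf_{n\to\infty}\mathrm E\min\{|C_n|/v_j^0,\,T\}.$$
An efficient debiased interval has $\mathcal L=2z_{\alpha/2}$.

**Theorem 3.** *Assume case (S) of Proposition 1 with $J=\{j\}$, $\nu=1$ and $\theta_j^0=0$. For fixed $0<\alpha<1/2$ and $N\sim\mathrm N(0,1)$, the endpoints of $I_j(\alpha)/v_j^0$ converge in distribution to those of*
$$[\min(0,N-z_\alpha),\ \max(0,N+z_\alpha)].$$
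*Consequently,*
$$\mathcal L\big(I_j(\alpha)\big)=2\{(1-\alpha)z_\alpha+\phi(z_\alpha)\}. \tag{3.2}$$
*Conversely, define $\theta^t$ by $\theta^t_j=tv_j^0$ and $\theta^t_{-j}=\theta^0_{-j}-tv_j^0\gamma_j$. If intervals $C_n$ have asymptotic coverage at least $1-\alpha$ under $\theta^t$ for every $t\in\mathbb R$, then $\mathcal L(C_n)$ under $\theta^0$ is at least (3.2).*

Each $\theta^t$ falls under case (S), so $I_j(\alpha)$ belongs to the class of competitors.

The gain is larger for joint inference. Let
$$\Theta_s=\{\theta:\|\theta\|_0\le s,\ \|\theta\|_\infty\le K\}.$$
The average side of a rectangle $C=\prod_jC_j$, in standard errors, is $W(C)=p^{-1}\sum_j|C_j|/v_j^0$.

**Theorem 4.** *Let the model be regular with $\mathrm N(0,\Sigma)$ rows, and let Assumptions 1 and 2 hold for $J=\{1,\dots,p\}$. Suppose that $\nu=1$, $\lambda\ge A\sqrt n\,\ell$, and*
$$s\to\infty,\qquad s=O(p/\ell),\qquad s+\max_j\|\gamma_j\|_0=o(n/\ell^2).$$

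*(i) Let $I=\prod_jI_j(\alpha_n)$, where $\alpha_n=\bar\Phi(\sqrt{2\log s}+1)$. Uniformly over $\theta^0\in\Theta_s$,*
$$\mathrm P(\theta^0\in I)\to1,\qquad W(I)=(2+o_P(1))\sqrt{2\log s}.$$

*(ii) Let $\Sigma=I_p$ and $0<\alpha<1$. If rectangles $C$ satisfy $\liminf_n\inf_{\theta\in\Theta_s}\mathrm P_\theta(\theta\in C)\ge1-\alpha$, then for every $\epsilon>0$,*
$$\liminf_n\sup_{\theta\in\Theta_s}\mathrm P_\theta\big(W(C)\ge(2-\epsilon)\sqrt{2\log s}\big)\ge1-\alpha .$$

For $\Sigma=I_p$, the usual simultaneous intervals around an efficient debiased estimator have $W\sim2\sqrt{2\log p}$. They therefore have a suboptimal rate whenever $\log s=o(\log p)$. The sparse posterior does better because its atoms put zero inside the intervals of all null coefficients at once.

**Remark 1.** Under the tuning of Theorems 3 and 4, the interval for a large coefficient has length of order $\ell/\sqrt n$. Its extreme quantiles also require many draws if plain Monte Carlo is used. Choosing $\nu\lambda=O(\sqrt n)$ avoids both costs. Theorem 2 still applies, the credibility level stays away from one, and the length is $O_P(n^{-1/2})$ whatever the value of $\theta_j^0$.

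## 4 Numerical Results

The numbers below are evaluations of the limiting formulas, not simulations.

We first show that the factor $\hat\rho_j$ is needed. Let $X$ and $\varepsilon$ have independent $\mathrm N(0,1)$ entries, and let $p/n\to\kappa\in(0,1)$. Take $\sigma=\nu=1$, $\hat\gamma_j=0$, $\lambda=\lambda_0\sqrt n/2$ and $\min_l\theta_l^0\to\infty$.

Write $U=X_{-j}$. With probability tending to one, the LASSO of $u_j+Z$ on $U$ has only positive coefficients whenever $\|Z\|\le2\sqrt n$. Its residual is then
$$\{I_n-U(U^TU)^{-1}U^T\}(\varepsilon+Z)+\lambda U(U^TU)^{-1}\mathbf 1 .$$
Since $\mathbf 1^T(U^TU)^{-1}\mathbf 1\to\kappa/(1-\kappa)$, inequality (A.1) below gives Assumption 3 and
$$\rho_j^2\to1+\frac{\kappa\lambda_0^2}{4(1-\kappa)^2},\qquad \rho_jb_j\to\frac{\lambda_0}{2\sqrt{1-\kappa}}$$
in probability. For $\lambda_0=2$ and target coverage $0.95$, the fixed-dimensional table prescribes credibility $0.9918$. Theorem 2 gives the following limiting coverages for equal-tailed intervals.

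| $\kappa$ | $\downarrow0$ | 0.2 | 0.5 | 0.8 |
|---|---|---|---|---|
| Credibility 0.9918 | 0.95 | 0.91 | 0.75 | 0.39 |
| Interval (2.3) | 0.95 | 0.95 | 0.95 | 0.95 |

The next table gives the limiting length of $I_j(0.05)$, in units of $v_j$, when $b_j\to b$. The column $b=0$ corresponds to no thresholding. A moderate threshold already gives nearly all of the gain in Theorem 3.

| $b$ | 0 | 0.5 | 1 | $\infty$ |
|---|---|---|---|---|
| Mean length at $\theta_j^0=0$ | 3.92 | 3.40 | 3.33 | 3.33 |
| Largest length, $2c_\alpha(b)$ | 3.92 | 4.36 | 5.29 | $\infty$ |

## 5 Conclusion

For the random designs considered here, one additional ratio computed from the posterior residuals calibrates the sparse projection-posterior in high dimension. Under the conditions of Section 3.1, its exact zeros make the intervals optimally short at null coefficients and reduce the multiplicity correction from $p$ to $s$. We have not treated cross-validated penalties, non-convex maps or adaptation to an unknown $s$. Our optimality results concern sparse regression vectors only.

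## Appendix: Proofs

The letters $c$ and $C$ denote positive constants that may change between occurrences. We use three standard facts.

First, $R_j$ is the Euclidean projection onto $\{y:\|X_{-j}^Ty\|_\infty\le\lambda\}$. Thus it is 1-Lipschitz and $\|R_j(y)\|\le\|y\|$. It is the gradient of the convex function $y\mapsto\min_\beta\{\frac12\|y-X_{-j}\beta\|^2+\lambda\|\beta\|_1\}$. For almost every $y$, its Jacobian is the projector onto the orthogonal complement of the columns $X_l$, $l\ne j$, with $|X_l^TR_j(y)|=\lambda$ (Tibshirani and Taylor, 2012). Likewise, $R_j^*$ is the projection of $V$ onto a polyhedron.

Second, if $D\ge0$ is an $L$-Lipschitz function of $Z$, the Gaussian Poincaré inequality gives $\operatorname{Var}D\le L^2$. Hence
$$\mathrm P_Z(D\le x)\ge1/2\quad\Longrightarrow\quad(\mathrm E_ZD^2)^{1/2}\le x+3L. \tag{A.1}$$

Third, $c=c_\alpha(b)$ solves $\bar\Phi(c-b)+\bar\Phi(c+b)=\alpha$. It lies in $[b+z_\alpha,b+z_{\alpha/2}]$, and implicit differentiation shows that it is 1-Lipschitz in $b$. Also $\bar\Phi(c+b)\le e^{-2b^2}\alpha$, and the normal hazard rate is bounded below on $[0,\infty)$. Therefore
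$$c_\alpha(b)-b-z_\alpha\to0\quad\text{as }b\to\infty,\text{ uniformly in }\alpha<1/2. \tag{A.2}$$

**Lemma 1.** *Let $\eta$ have i.i.d. entries as in Assumption 1, with variance $\tau^2$. Let $a:\mathbb R^n\to\mathbb R^n$ be $L$-Lipschitz with $\mathrm E_Za(Z)=0$, and put*
$$\Lambda(y)=\log\mathrm E_Ze^{y^Ta(Z)},\qquad \Lambda_0=\tfrac12\tau^2\mathrm E_Z\|a(Z)\|^2 .$$
*Let $\mathcal E=\{y:\|y\|_\infty\le B,\ \|y\|\le2K\sqrt n\}$, and suppose that $\mathrm P(\eta\in\mathcal E)\ge3/4$. There is $c=c(K)>0$ such that, if $0<\epsilon<1$ and $nL^3\le c\epsilon^2$,*
$$\mathrm P\big(\eta\in\mathcal E,\ |\Lambda(\eta)-\Lambda_0|\ge2\epsilon\big)\le4\exp\{-c\epsilon^2/(nB^2L^4)\}.$$

**Proof.** The function $\chi(t)=\log\mathrm Ee^{t\eta_1}$ is convex and lies between $0$ and $K^2t^2/2$. Hence $|\chi'(t)|\le2K^2|t|$. Taylor's theorem for $|t|\le1$ and the quadratic bound for $|t|>1$ give $|\chi(t)-\tau^2t^2/2|\le C|t|^3$.

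Let $f$ be a centered, $\sqrt2L$-Lipschitz, $\mathbb R^n$-valued function of a standard normal vector $\xi$ of dimension at most $2n$. Put $\Gamma=\sum_i\chi(f_i)$, so that $\mathrm E_\eta e^{\eta^Tf}=e^\Gamma$. Gaussian concentration gives $\mathrm E|f_i|^3\le CL^3$, and so
$$\mathrm E\Gamma=\tfrac12\tau^2\mathrm E\|f\|^2+O(nL^3).$$
Moreover, $\|\nabla\Gamma\|\le CL\|f\|\le CL^2(\|\xi\|+\sqrt n)$. The Maurey–Pisier inequality (Pisier, 1986) states that $\mathrm Ee^{\Gamma-\mathrm E\Gamma}\le\mathrm Ee^{\pi^2\|\nabla\Gamma\|^2/8}$ for locally Lipschitz $\Gamma$. Together with Jensen's inequality, it gives $1\le\mathrm Ee^{\Gamma-\mathrm E\Gamma}\le e^{CnL^4}$, since $L$ is small.

Apply this to $f=a(Z)$ and to $f=a(Z)+a(Z')$, where $Z'$ is an independent copy of $Z$. The first two moments of $e^{\Lambda(\eta)-\Lambda_0}$ are then both $1+O(nL^3)$. For small $c$, Chebyshev's inequality yields
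$$\mathrm P\big(\eta\in\mathcal E,\ |\Lambda(\eta)-\Lambda_0|\le\epsilon\big)\ge1/2. \tag{A.3}$$

The function $\Lambda$ is convex, and Gaussian concentration gives $0\le\Lambda(y)\le L^2\|y\|^2/2$. Taking a step of length $\|y\|$ along the gradient shows that $\|\nabla\Lambda(y)\|\le2L^2\|y\|$. For $y,y'\in\mathcal E$ we therefore have
$$\Lambda(y)-\Lambda(y')\le\sum_i w_i(y)\mathbb 1\{y_i\ne y_i'\},\qquad w_i(y)=2B|\partial_i\Lambda(y)|,$$
where $\|w(y)\|\le8KBL^2\sqrt n$.

Talagrand's (1995) inequality states that, for a product measure, $\mathrm P(\mathcal A)\,\mathrm P(d_{\mathcal A}\ge t)\le e^{-t^2/4}$, where
$$d_{\mathcal A}(y)=\sup_{w\ge0,\ \|w\|\le1}\ \inf_{y'\in\mathcal A}\sum_iw_i\mathbb 1\{y_i\ne y_i'\}.$$
With $\mathcal A=\mathcal E\cap\{\Lambda\le x\}$, it gives
$$\mathrm P(\mathcal E\cap\{\Lambda\le x\})\,\mathrm P(\mathcal E\cap\{\Lambda\ge x+\epsilon\})\le\exp\{-c\epsilon^2/(nB^2L^4)\}.$$
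Take $x=\Lambda_0+\epsilon$ and $x=\Lambda_0-2\epsilon$, and use (A.3). ∎

**Lemma 2.** *For every $\epsilon>0$ there is $\delta>0$ with the following property. If $T\ge0$ and $|\log\mathrm Ee^{\omega G}-\omega^2/2|\le\delta$ for all $|\omega|\le T+1$, then for all $|x|\le T$,*
$$\Phi(x-\epsilon)\le\mathrm P(G<x)\le\mathrm P(G\le x)\le\Phi(x+\epsilon).$$

**Proof.** Otherwise there is a sequence of counterexamples $(G,x)$ with $\delta\to0$. By symmetry we may assume $x\ge0$. Convergence of the moment generating functions on $[-1,1]$ implies that the distribution functions converge uniformly to $\Phi$. This rules out a bounded subsequence of $x$, so $x\to\infty$.

Chernoff's bound gives $\mathrm P(G\ge x)\le e^{\delta-x^2/2}\le\bar\Phi(x-\epsilon)$ eventually. Under the tilted law $d\tilde{\mathrm P}\propto e^{xG}d\mathrm P$, the log moment generating function of $G-x$ is within $2\delta$ of $\omega^2/2$ on $[-1,1]$. Hence $G-x$ is asymptotically standard normal under $\tilde{\mathrm P}$, and eventually
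$$\mathrm P(G>x)\ge e^{-\delta-x^2/2-\epsilon x/2}\,\tilde{\mathrm P}(0<G-x<\epsilon/2)\ge e^{-x^2/2-\epsilon x}\ge\bar\Phi(x+\epsilon).$$
This is a contradiction. ∎

**Proof of Theorem 1.** We drop the index $j$ and write $\theta=\theta_j^0$. For each $j$ we condition on $(X_{-j},\varepsilon)$, on the event that the bounds of Assumption 3 hold for that $j$. The conditional failure probabilities below are uniformly $o(1/p)$, so all conclusions hold simultaneously over $J$.

The Cauchy–Schwarz inequality and the Lipschitz property give $\sigma d/\sqrt n\le\zeta\le\sigma\sqrt n$. Thus
$$\zeta\asymp\sqrt n,\qquad \rho\asymp1,\qquad v\asymp n^{-1/2},\qquad b=O(\ell).$$
By the sub-Gaussian and Bernstein inequalities, we may also assume that
$$\|\eta\|_\infty\le C\ell,\qquad \big|\|\eta\|^2-n\tau^2\big|\le C\ell\sqrt n,\qquad |N|\le C\ell. \tag{A.4}$$

*Step 1: the Laplace transform.* Let $\mathcal W$ be the set of vectors $w=X_{-j}\beta$ with $\|\beta\|_0\le k$ and $\|w\|\le C\sqrt k\,\ell$. Note that $\sqrt k\,\ell=o(n^{1/4})$. Define $m(w)$, $\zeta(w)$ and $d(w)$ by replacing $u$ with $u+w$. Since $R$ is 1-Lipschitz,
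$$\|m(w)-m\|\le\|w\|,\qquad|\zeta(w)-\zeta|\le\|w\|,\qquad|d(w)-d|\le\sqrt n\|w\|/\sigma. \tag{A.5}$$

Fix arbitrary constants $M_1$ and $M_2$. For $w\in\mathcal W$, $|h|\le M_1\ell/\sqrt n$ and $|\omega|\le M_2\ell+2$, put
$$G_{w,h}=\frac{\eta^T\{R(u+w-h\eta+\sigma Z)-m(w)\}+\tau^2dh}{\tau\zeta},$$
$$a(Z)=\frac{\omega\{R(u+w+\sigma Z)-m(w)\}}{\tau\zeta}-\frac{hZ}{\sigma}.$$
The map $a$ is centered, does not involve $\eta$, and is $L$-Lipschitz with $L=C\ell/\sqrt n$.

Use the identity $\mathrm E_Zf(Z-y)=\mathrm E_Zf(Z)e^{-y^TZ-\|y\|^2/2}$ with $y=h\eta/\sigma$. It removes $\eta$ from the argument of $R$. In the notation of Lemma 1,
$$\log\mathrm E_Ze^{\omega G_{w,h}}=\Lambda(\eta)+\frac{\omega\tau dh}{\zeta}-\frac{h^2\|\eta\|^2}{2\sigma^2},$$
$$\Lambda_0=\frac{\omega^2\zeta(w)^2}{2\zeta^2}-\frac{\omega\tau d(w)h}{\zeta}+\frac{n\tau^2h^2}{2\sigma^2}.$$
By (A.4) and (A.5),
$$\log\mathrm E_Ze^{\omega G_{w,h}}-\frac{\omega^2}2=\Lambda(\eta)-\Lambda_0+O\Big(\frac{\ell^2\|w\|+\ell^3}{\sqrt n}\Big). \tag{A.6}$$
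The last term tends to zero because $\ell=o(n^{1/12})$.

*Step 2: uniformity.* Take nets of mesh $1/n$ for $w$, $h$ and $\omega$. The set $\mathcal W$ is a union of at most $p^k$ balls of dimension at most $k$. Hence the number of triples is at most $\exp\{C(k+1)\ell^2\}=e^{o(\sqrt n)}$.

Since $nL^3\to0$, Lemma 1 applies with $B=C\ell$. Its bound is $4\exp(-c\epsilon^2n/\ell^6)$, and $n/\ell^6\gg\sqrt n$. A union bound shows that (A.6) is $o_P(1)$ uniformly over the nets and over $j$. A convex function within $\epsilon$ of $\omega^2/2$ on the grid is within $3\epsilon+n^{-2}$ of it between grid points. So Lemma 2 applies to $G_{w,h}$ at every net point $(w,h)$.

By (A.5) and a sub-Gaussian union bound, we may also assume that
$$|\eta^T\{m(w)-m\}|\le C(k+1)\ell^2=o(\sqrt n)$$
on the net. We may therefore replace $m(w)$ by $m$ in $G_{w,h}$. Call the result $\tilde G_{w,h}$. For every $Z$, moving $(w,h)$ to the nearest net point changes $\tilde G_{w,h}$ by at most $C/\sqrt n$. Hence
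$$\Phi(x-o_P(1))\le\mathrm P_Z(\tilde G_{w,h}<x)\le\mathrm P_Z(\tilde G_{w,h}\le x)\le\Phi(x+o_P(1)), \tag{A.7}$$
uniformly in $w\in\mathcal W$, $|h|\le M_1\ell/\sqrt n$ and $|x|\le M_2\ell$.

*Step 3: the quantiles.* Let $\operatorname{sgn}(t)$ be $1$ for $t\ge0$ and $-1$ otherwise. After minimization over $\beta$, the criterion (2.2) is convex in $t$. Its right derivative is $\nu\lambda\operatorname{sgn}(t)-S(t)$, where $S(t)=\hat X^TR(V-t\hat X)$. Therefore
$$\{S(t)<\nu\lambda\operatorname{sgn}(t)\}\subset\{\theta^*\le t\}\subset\{S(t)\le\nu\lambda\operatorname{sgn}(t)\}. \tag{A.8}$$

Put $e=X_{-j}(\hat\gamma-\gamma)$ and $t=\theta+h$, with $|h|\le M_1\ell/\sqrt n$. Then $\hat X=\eta-e$ and
$$V-t\hat X=u+te-h\eta+\sigma Z.$$
By Assumption 1, $te\in\mathcal W$. Also $|e^TR(y)|\le\lambda\|\hat\gamma-\gamma\|_1\le Ck\ell^2=o(\sqrt n)$ for every $y$. Thus, uniformly in $Z$,
$$S(t)=\tau rN-\tau^2dh+\tau\zeta\{\tilde G_{te,h}+o(1)\}.$$
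For $M_2$ large enough, (A.7) and (A.8) give
$$\Phi^{-1}\{\mathrm P_Z(\theta^*\le t)\}=g(t)+o_P(1),\qquad g(t)=\rho\Big\{\frac{t-\theta}v+b\operatorname{sgn}(t)-N\Big\}, \tag{A.9}$$
uniformly in $|t-\theta|\le M_1\ell/\sqrt n$.

Let $q(z)=\mathcal S(\theta+v(N+z/\rho),vb)$. Then $g(t)\ge z$ if and only if $t\ge q(z)$. For $|z|\le M\ell+1$ we have $|q(z)-\theta|\le C\ell/\sqrt n$, and we choose $M_1>C$. Fix $\epsilon\in(0,1)$, and suppose that the error in (A.9) is less than $\epsilon$. The posterior distribution function is then at least $\Phi(z)$ at $q(z+\epsilon)$, and is less than $\Phi(z)$ to the left of $q(z-\epsilon)$. Hence $q(z-\epsilon)\le Q(z)\le q(z+\epsilon)$. Since $q$ is continuous, the expansion follows.

*Step 4: the calibration constants.* Since $R^*=R(V-\theta^*\hat X)$,
$$D:=\|R^*-R(u+\sigma Z)\|\le|\theta^*|\,\|e\|+|\theta^*-\theta|\,\|\eta\|.$$
With posterior probability at least $1/2$, $\theta^*$ lies in $[Q(-1),Q(1)]$, and then $D\le C(\sqrt k+1)\ell$. The function $D$ is $2\sigma$-Lipschitz in $Z$, so (A.1) gives $(\mathrm E_ZD^2)^{1/2}=o(n^{1/4})$. This bounds both $|\hat r-r|$ and $|\hat\zeta-\zeta|$. Finally, $\sqrt n|\hat\tau-\tau|\le\|e\|+C\ell=o(n^{1/4})$. ∎

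**Proof of Theorem 2.** Theorem 1 and the Lipschitz property of $c_\alpha$ give $\hat z_j/\rho_j=c_\alpha(b_j)+o_P(1)$. Hence the endpoints of $I_j(\alpha)$ are
$$\mathcal S\big(\theta_j^0+v_j\{N_j\pm c_\alpha(b_j)+o_P(1)\},\ v_jb_j\big). \tag{A.10}$$
This holds uniformly over any set $J$ satisfying Assumptions 1–3, and also for $\alpha=\alpha_n$ with $z_{\alpha_n/2}=O(\ell)$.

For $\theta\ne0$, the only solution of $\mathcal S(y,a)=\theta$ is $y=\theta+a\operatorname{sign}(\theta)$. For $\theta=0$, the solutions form $[-a,a]$. Up to $o_P(1)$ shifts of its boundaries, the coverage event is therefore
$$\begin{cases}|N_j-b_j\operatorname{sign}(\theta_j^0)|\le c_\alpha(b_j),&\theta_j^0\ne0,\\ |N_j|\le c_\alpha(b_j)+b_j,&\theta_j^0=0.\end{cases} \tag{A.11}$$

Given $(X_{-j},\varepsilon)$, the numbers $b_j$ and $\rho_j$ are fixed. If $\eta_j$ is normal, $N_j$ is standard normal. Otherwise the Berry–Esseen theorem bounds its Kolmogorov distance from $\Phi$ by $C\|m_j\|_\infty/r_j=o_P(1)$. The claims about $I_j(\alpha)$ now follow from the definition of $c_\alpha$. Replacing $c_\alpha(b_j)$ by $z/\rho_j$ gives (3.1). ∎

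**Proof of Proposition 1.** We use two standard properties of a regular design. With probability tending to one,
$$\max_{|S|\le n}\|X_S\|_{\mathrm{op}}^2\le Cn\log(e+p/n), \tag{A.12}$$
by Theorem 4.6.1 of Vershynin (2018) and a union bound. With probability at least $1-2e^{-cn}$,
$$\sqrt n\|\beta\|\le C\|X\beta\|+C\ell\|\beta\|_1\quad\text{for all }\beta. \tag{A.13}$$
This is the matrix deviation inequality of Liaw et al. (2017), applied to the unit vectors with $\|\beta\|_1\le c\sqrt n/\ell$.

Write $u_j=X_{-j}\beta_j+\varepsilon$, where $\beta_j=\theta^0_{-j}+\theta_j^0\gamma_j$.

*Case (S).* For large $A$, with probability tending to one, the event $\|X^T(\varepsilon+\sigma Z)\|_\infty\le\lambda/2$ has $\mathrm P_Z$-probability at least $1/2$. Let $\Delta$ be the error of the LASSO of $u_j+\sigma Z$ on $X_{-j}$ as an estimate of $\beta_j$, and let $s'=\max_j\|\beta_j\|_0$. On this event, comparing the criterion with its value at $\beta_j$ gives
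$$\|\Delta\|_1\le4\sqrt{s'}\|\Delta\|,\qquad \|X_{-j}\Delta\|^2\le3\lambda\sqrt{s'}\|\Delta\|.$$
Since $s'\ell^2=o(n)$, (A.13) yields
$$\|R_j(u_j+\sigma Z)-\varepsilon-\sigma Z\|=\|X_{-j}\Delta\|\le C\lambda\sqrt{s'/n}=o(\sqrt n).$$
By (A.1), the left side is also $o(\sqrt n)$ in $L^2(\mathrm P_Z)$. Thus $\|m_j-\varepsilon\|=o(\sqrt n)$ and $d_j=n+o(n)$, uniformly in $j$. All the claims for case (S) follow.

*Case (D).* With probability tending to one, $\|X_{-j}\beta_j\|=\|X\theta^0-\theta_j^0\eta_j\|\le C\sqrt n$ for all $j\in J$. Condition on a design satisfying this bound and (A.12).

Let $S$ index a maximal linearly independent set of columns of $X_{-j}$ with $|X_l^TR_j(y)|=\lambda$. For almost every $y$,
$$n-\operatorname{tr}\nabla R_j(y)=|S|=\|X_S^TR_j(y)\|^2/\lambda^2\le C\|y\|^2/A^2 .$$
Hence $n-d_j\le C(n+\|\varepsilon\|^2)/A^2$. For large $A$, this gives $\mathrm E_\varepsilon d_j\ge n/2$, and $\min_jd_j\ge n/2$ with probability tending to one.

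By Stein's identity, $\mathrm E_\varepsilon\,\varepsilon^Tm_j=\sigma_0^2\mathrm E_\varepsilon d_j$. The Cauchy–Schwarz inequality then gives $\mathrm E_\varepsilon r_j^2\ge\sigma_0^2n/4$. Also $\mathrm E_\varepsilon r_j^2\le Cn$. Since $r_j$ is 1-Lipschitz in $\varepsilon$, Gaussian concentration and a union bound give Assumption 3.

It remains to bound $\|m_j\|_\infty$. Put $y=u_j+\sigma Z$. Let $x_i^T$ be the $i$th row of $X_{-j}$, and let $\hat\beta^{(i)}$ be a LASSO solution computed without observation $i$. Replacing $y_i$ by $x_i^T\hat\beta^{(i)}$ makes the $i$th residual zero. The Lipschitz property therefore gives
$$|R_j(y)_i|\le|y_i-x_i^T\hat\beta^{(i)}|.$$

Let $y_{(i)}$ be $y$ without its $i$th entry. The fitted vector of $\hat\beta^{(i)}$ has norm at most $\|y_{(i)}\|$, and $\lambda\|\hat\beta^{(i)}\|_1\le\|y_{(i)}\|^2/2$. Apply (A.13) to the remaining rows. On an event $E_i$ determined by the other observations, with $\mathrm P(E_i^c)\le Ce^{-cn}$, we obtain
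$$\|\hat\beta^{(i)}\|\le C\ell(1+\|Z\|^2/n).$$
Since $x_i$ is independent of $(\hat\beta^{(i)},E_i)$, Jensen's inequality gives $\mathrm E[m_{ji}^4\mathbb 1_{E_i}]\le C\ell^4$. Therefore
$$\mathrm P(\|m_j\|_\infty>\epsilon\sqrt n)\le Cne^{-cn}+C\ell^4/(\epsilon^4n)\to0.\qquad∎$$

**Proof of Theorem 3.** By Proposition 1, $v_j/v_j^0\to1$ and $b_j\to\infty$ in probability. As in the proof of Theorem 2, $N_j$ is asymptotically standard normal. The weak limit follows from (A.2) and (A.10). Its mean length is $2\mathrm E(N+z_\alpha)_+$, which equals (3.2).

The converse is Pratt's argument. Given $X$, passing from $\theta^0$ to $\theta^t$ shifts the mean of $Y/\sigma_0$ by a vector of length $|t|\,\|\eta_j\|/(\tau_j\sqrt n)=|t|+o_P(1)$. Let $E_t=\{tv_j^0\in C_n\}$. Apply the Neyman–Pearson lemma given $X$, and then Jensen's inequality to the concave function $x\mapsto\Phi(\Phi^{-1}(x)+|t|)$. This gives
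$$\mathrm P_{\theta^t}(E_t)\le\Phi\big(\Phi^{-1}\{\mathrm P_{\theta^0}(E_t)\}+|t|\big)+o(1).$$
Hence $\liminf\mathrm P_{\theta^0}(E_t)\ge\Phi(z_\alpha-|t|)$. Since $\min\{|C_n|/v_j^0,T\}\ge\int_{-T/2}^{T/2}\mathbb 1_{E_t}\,dt$, Fatou's lemma gives
$$\mathcal L(C_n)\ge\int_{\mathbb R}\Phi(z_\alpha-|t|)\,dt=2\mathrm E(N+z_\alpha)_+ .\qquad∎$$

**Proof of Theorem 4.** (i) Take any sequence $\theta^0\in\Theta_s$, and put $z=\sqrt{2\log s}+1$. Case (S) of Proposition 1 applies. Each $N_j$ is standard normal given $(X_{-j},\varepsilon)$ whenever $r_j>0$, and $A\ge3K\sigma_0$. So, with probability tending to one,
$$\min_jb_j\ge2\ell,\qquad \max_j|N_j|\le\sqrt2\,\ell,\qquad \max_{j:\theta_j^0\ne0}|N_j|\le z-1 .$$
Because $c_{\alpha_n}(b_j)\ge b_j+z$, all the inequalities (A.11) then hold with a margin of at least one. This proves the coverage.

By (A.2) and (A.10), uniformly over the zero coefficients,
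$$|I_j|/v_j=(z+N_j)_++(z-N_j)_++o_P(1).$$
The main term lies between $2z$ and $2z+|N_j|$. For the other coefficients, $|I_j|/v_j\le2c_{\alpha_n}(b_j)+o_P(1)\le C\ell$. Now $s\ell/p=O(1)$, $p^{-1}\sum_j|N_j|=O_P(1)$, and $\max_j|v_j/v_j^0-1|=o_P(1)$. Hence $W(I)=(2+o_P(1))z$.

(ii) Fix $\epsilon\in(0,1)$, and put
$$t=(1-\epsilon)\sigma_0\sqrt{2(\log s)/n},\qquad \pi=s/(2p).$$
Draw the $\theta_j$ independently, equal to $t$ or $-t$ with probability $\pi/2$ each and to zero otherwise. Then $\theta\in\Theta_s$ with probability tending to one. Under the joint law of $\theta$ and the data, $\mathrm P(\theta\in C)\ge1-\alpha-o(1)$.

Let $\mathcal B=\{j:t\notin C_j\}$, and let $F$ be the number of $j\in\mathcal B$ with $\theta_j=t$. Coverage implies $F=0$. With the data held fixed, changing $\theta_j$ from $0$ to $t$ multiplies the joint density by
$$\frac{\pi}{2(1-\pi)}e^{\Delta_j},\qquad \Delta_j=\frac{tX_j^T\varepsilon-t^2\|X_j\|^2/2}{\sigma_0^2},\qquad \varepsilon=Y-X\theta .$$
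Every configuration with $F=1$ arises from one with $F=0$ by exactly one such change at an index in $\mathcal B$. Therefore
$$1\ge\mathrm P(F=1)=\frac{\pi}{2(1-\pi)}\,\mathrm E\Big[\mathbb 1\{F=0\}\sum_{j\in\mathcal B:\ \theta_j=0}e^{\Delta_j}\Big]. \tag{A.14}$$

Call $j$ typical if $\Delta_j\ge-(1-\epsilon)\log s$. The $\Delta_j$ are identically distributed, and $\Delta_j/\log s\to-(1-\epsilon)^2$ in probability. So all but $o_P(p)$ indices are typical. By (A.14),
$$\mathrm E\big[\mathbb 1\{F=0\}\,\#\{j\in\mathcal B:\ j\text{ typical},\ \theta_j=0\}\big]\le2s^{1-\epsilon}/\pi=4ps^{-\epsilon}=o(p).$$
Only $o_P(p)$ coefficients are non-zero. Hence $\mathbb 1\{\theta\in C\}\,|\mathcal B|=o_P(p)$.

The same argument applies to $-t$. Thus, with probability at least $1-\alpha-o(1)$, all but $o(p)$ of the intervals $C_j$ contain $[-t,t]$. On this event,
$$W(C)\ge\{2(1-\epsilon)-o(1)\}\sqrt{2\log s}.$$
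The supremum over $\Theta_s$ of the probability of this inequality is at least its prior average, up to $o(1)$. Since $\epsilon$ is arbitrary, the result follows. ∎
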